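\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\dC}{\mathbb C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\uN}{\underline N}
\DeclareMathOperator{\diag}{diag}

\title{Non-backtracking spectra of sparse random hypergraphs:\\ A second moment proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the non-backtracking matrix of the $q$-uniform hypergraph stochastic block model with constant average degree $d$. Stephan and Zhu proved that its spectrum consists of one outlier for each signal eigenvalue above the Kesten--Stigum threshold, and a bulk of radius at most $(1+o(1))\sqrt{(q-1)d}$. We give a short, self-contained proof, which also replaces the $o(1)$ by a negative power of the number of vertices. We write down an approximate resolvent as a sum of orthogonal random variables, bound its error by a second moment computation, and apply Rouch\'e's theorem. Neither the trace method nor branching processes are needed. The same construction gives the eigenvector overlaps.
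\end{abstract}

\section{Introduction}

The stochastic block model is the standard test case for community detection. When its expected degrees are bounded, the communities can be detected efficiently above the Kesten--Stigum threshold \cite{Mas,MNS}. Krzakala et al.\ \cite{Krz} predicted that the non-backtracking matrix reaches this threshold, and Bordenave, Lelarge and Massouli\'e \cite{BLM} proved it.

For the hypergraph stochastic block model (HSBM), the corresponding prediction is due to Angelini et al.\ \cite{Ang}. Pal and Zhu \cite{PZ} reached the predicted threshold for two symmetric blocks using self-avoiding walks. Stephan and Zhu \cite{SZ} then described the non-backtracking spectrum for any number of blocks and a general probability tensor.

The proof in \cite{SZ} follows the scheme of \cite{BLM}, as do the results for weighted graphs \cite{SM} and non-uniform hypergraphs \cite{FSZ}. A power $B^\ell$ of the non-backtracking matrix, with $\ell$ of order $\log n$, is split into several families of matrices, each bounded by the high trace method. Approximate eigenvectors are then studied through a coupling with a Galton--Watson process, martingales and concentration inequalities. Finally, a perturbation theorem for non-normal matrices leads from $B^\ell$ back to $B$.

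Shorter arguments exist for related problems. The polynomial method \cite{CGTV} gives a short proof of Friedman's theorem \cite{Fri} on random regular graphs. The second moment of the characteristic polynomial controls the spectral radius of matrices with independent entries \cite{BCG} and the spectrum of sparse directed graphs \cite{Cos}. Mohanty and Rajaraman \cite{MR} applied this second moment to non-backtracking matrices of undirected graphs, and obtained the bulk radius of \cite{BLM} up to a constant factor, with constant probability.

In this paper we prove the main theorem of \cite{SZ} in full, using second moments only. No result on random graphs or random matrices is assumed. To our knowledge, the argument is also new for graphs ($q=2$).

\subsection{Hypergraphs and their non-backtracking operator}

Let $q\ge2$. A \emph{$q$-uniform hypergraph} $G=([n],H)$ is given by a set $H$ of $q$-element subsets of $[n]$, called hyperedges. Its set of \emph{oriented hyperedges} is $\vec H=\{(x,e):x\in e\in H\}$.

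\begin{definition}[Non-backtracking matrix]
The matrix $B$ is indexed by $\vec H$ and has entries
\[ B_{(x,e),(y,f)}=\ind\{y\in e\setminus\{x\},\ f\ne e\}. \]
\end{definition}

\subsection{Hypergraph stochastic block model}

We use the setting of \cite{SZ}. Fix a symmetric tensor $\mathbf P=(p_{i_1,\dots,i_q})$ with nonnegative entries and indices in $[r]$, and a probability vector $\pi$ on $[r]$ with positive entries.

\begin{definition}[HSBM]
Let $\sigma:[n]\to[r]$ take each value $i$ exactly $\pi_in$ times. Each $q$-set $e=\{x_1,\dots,x_q\}$ belongs to $H$ independently, with probability
\[ p_e=p_{\sigma(x_1),\dots,\sigma(x_q)}\Big/\binom n{q-1}. \]
\end{definition}

Define the symmetric matrix $D$ and the \emph{signal matrix} $Q$ by
\[ D_{ij}=\sum_{i_3,\dots,i_q\in[r]}p_{i,j,i_3,\dots,i_q}\,\pi_{i_3}\cdots\pi_{i_q},\qquad Q_{ij}=D_{ij}\pi_j. \]

\begin{assumption}[Constant average degree]\label{ass}
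All rows of $Q$ have the same sum $d$, and $(q-1)d>1$.
\end{assumption}

The matrix $Q$ is self-adjoint in $\ell^2(\pi)$. It has real eigenvalues $d=\mu_1\ge|\mu_2|\ge\dots\ge|\mu_r|$ and real eigenvectors $\phi_i$ satisfying
\begin{equation}\label{eq:phi}
\sum_{k\in[r]}\pi_k\phi_i(k)\phi_j(k)=\delta_{ij},\qquad D=\sum_{i\in[r]}\mu_i\phi_i\phi_i^*.
\end{equation}
For $\phi\in\dC^r$, let $\tilde\phi=\phi\circ\sigma\in\dC^n$. We abbreviate
\[ \beta=(q-1)d>1,\qquad \theta_i=(q-1)\mu_i. \]
The eigenvalue $\mu_i$ is \emph{informative}, or above the Kesten--Stigum threshold, if $\theta_i^2>\beta$. Let $r_0\ge1$ be the number of informative eigenvalues.

\section{Main results}

\subsection{Spectrum of the non-backtracking matrix}

\begin{theorem}[Spectrum of $B$]\label{thm:main}
Let $G$ be drawn from the HSBM under Assumption \ref{ass}, with $n$ large enough. With probability at least $1-n^{-1/60}$, the eigenvalues of $B$, counted with algebraic multiplicity, can be numbered $\lambda_1,\dots,\lambda_{q|H|}$ so that:
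\begin{enumerate}
\item $\lambda_i=(q-1)\mu_i+O(n^{-1/4})$ for $i\le r_0$;
\item $|\lambda_i|\le(1+n^{-1/60})\sqrt{(q-1)d}$ for $i>r_0$.
\end{enumerate}
\end{theorem}

In particular $\lambda_1,\dots,\lambda_{r_0}$ are the eigenvalues of largest modulus, so Theorem \ref{thm:main} contains \cite[Theorem 1]{SZ}.

\subsection{Eigenvector overlaps}

The local analysis in \cite{SZ} also yields the correlation between the leading eigenvectors and the communities. We recover it with one more variance computation.

\begin{theorem}[Eigenvector overlaps]\label{thm:overlap}
In the same setting, there is $c>0$ such that the following holds with probability at least $1-n^{-c}$. Let $i\le r_0$, let $v$ be any eigenvector of $B$ for $\lambda_i$, and set $u(x)=\sum_{e\in H:\,x\in e}v(x,e)$. Then $Q$ has an eigenvector $\phi\in\dC^r$ for $\mu_i$ such that
\[ \frac{\langle\tilde\phi,u\rangle}{\|\tilde\phi\|\,\|u\|}=\sqrt{\frac{1-\beta/\theta_i^2}{1+(q-2)/\theta_i}}+O(n^{-c}). \]
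\end{theorem}

This is the overlap of \cite[Theorem 2]{SZ}, where $u$ is read off from a $2n\times2n$ matrix through the Ihara--Bass formula. We do not revisit that reduction or the rounding algorithm of \cite{SZ}.

\subsection{Discussion}

\paragraph{The error in the bulk}
For graphs, the method of \cite{BLM} bounds the bulk by $\sqrt d+O((\log n)^{-c})$ for every $c<1$; see \cite[Theorem 3.2]{DM}. The logarithm reflects the length of the walks used. Our walks have unrestricted length, which is why the error in Theorem \ref{thm:main} is polynomial. We have not optimized the exponents.

\paragraph{Lower bounds}
Like \cite{SZ}, we only bound the bulk from above. For graphs, the matching lower bound conjectured in \cite{BLM} was proved by McKenzie \cite{McK}.

\subsection{Proof overview and technical novelties}

In Section \ref{sec:prelim} we replace $B$ by a matrix $N$ with the same nonzero eigenvalues, and subtract a matrix of rank at most $r$ to get a centered matrix $\uN$. Proposition \ref{prop:main} in Section \ref{sec:structure} provides matrices $\Delta_k$ with $\Delta_0=I$ and $\Delta_{k-1}\uN\approx\Delta_k$ for \emph{every} $k\geq1$. So $\sum_kz^k\Delta_k$ is an approximate inverse of $I-z\uN$ for $|z|$ almost as large as $\beta^{-1/2}$. In Section \ref{sec:proofmain} this reduces Theorem \ref{thm:main} to locating the zeros of an $r\times r$ determinant.

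Sections \ref{sec:decomp}--\ref{sec:proofprop} prove the proposition. The matrix $\Delta_k$ is a sum over the non-backtracking walks of length $k$ in the complete hypergraph that span at most one cycle. Each walk carries one centered variable for each \emph{distinct} hyperedge that it uses, however often it uses it. Walks with different supports are then exactly orthogonal, and only $O(k^2)$ walks share a support. A second moment thus becomes a sum over single walks. The recursion fails mainly when the last step creates a second cycle, and such walks have total variance $\beta^k/n$ up to a power of $k$. The error is therefore small even in Frobenius norm, and no higher trace is needed.

Several ingredients come from earlier work. Tangles go back to Friedman \cite{Fri}, and sums of centered weights over walks with at most one cycle are central to \cite{BLM,Bor,SZ}. Second moments of sums over self-avoiding walks are used for community detection in \cite{MNS,HS}. The idea of replacing traces by a power series with orthogonal coefficients is borrowed from \cite{BCG,Cos}. The passage from a centered matrix to its outliers by Rouch\'e's theorem follows Tao \cite{Tao}. What we add is the use of tangle-free walks as an approximate inverse. We never compare $\Delta_k$ with $B^k$, so we do not need $G$ to be tangle-free, and the restriction $k=O(\log n)$ disappears.

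Theorem \ref{thm:overlap} is proved in Appendix \ref{app}, which is not used elsewhere.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is large, and the constants $C$ and those in $O(\cdot)$ depend only on $q,r,\mathbf P,\pi$. We write $\|\cdot\|$ for the Euclidean and operator norms. From now on, a hyperedge is any $q$-subset of $[n]$, whether or not it lies in $H$.

\paragraph{Centered variables}
Set
\[ A_e=\ind\{e\in H\},\qquad \xi_e=\frac{A_e-p_e}{1-p_e},\qquad \rho_e=\E\,\xi_e^2=\frac{p_e}{1-p_e}. \]
The normalization is chosen so that $\xi_e=1$ when $e\in H$; otherwise $\xi_e=-\rho_e$. Checking both cases gives
\begin{equation}\label{eq:xi}
(A_e-1)\,\xi_e=p_e-p_e\xi_e.
\end{equation}
For a set $F$ of hyperedges, let $\xi_F=\prod_{e\in F}\xi_e$ and $\rho_F=\prod_{e\in F}\rho_e$. The $\xi_e$ are independent and centered, so
\begin{equation}\label{eq:orth}
\E[\xi_F\xi_{F'}]=\rho_F\,\ind\{F=F'\}.
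\end{equation}
Since $p_e\le\rho_e\le Cn^{1-q}$, every nonempty set $X$ of vertices satisfies
\begin{equation}\label{eq:crude}
\sum_{e\supseteq X}\rho_e\le Cn^{1-|X|}.
\end{equation}
Let $M_{xy}=(q-1)D_{\sigma(x)\sigma(y)}/n$. For $x\neq y$, summing over the other $q-2$ vertices of $e$ gives
\begin{equation}\label{eq:pair}
\sum_{e\ni x,y}p_e=\frac{n^{q-2}D_{\sigma(x)\sigma(y)}+O(n^{q-3})}{(q-2)!\binom n{q-1}}=M_{xy}+O(n^{-2}).
\end{equation}
The same holds with $\rho_e=p_e(1+O(1/n))$ in place of $p_e$. Summing over $y$ and using Assumption \ref{ass},
\begin{equation}\label{eq:deg}
(q-1)\sum_{e\ni x}\rho_e=\beta+O(1/n).
\end{equation}

\paragraph{The centered matrix}
A \emph{state} is a pair $(x,e)$, where $x\in[n]$ and $e$ is either a hyperedge containing $x$ or the empty set. We identify the vertex $x$ with the state $(x,\emptyset)$, and write
\[ (x,e)\to(y,f)\quad\text{if $f\ne e$ and $x,y$ are distinct elements of $f$.} \]
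Let $\Omega=[n]\cup\vec H$ be the set of states present in $G$, so that $\E|\Omega|\le Cn$. Define $N_{ab}=\ind\{a\to b\}$ for $a,b\in\Omega$. The columns of $N$ indexed by vertices vanish, and its $\vec H\times\vec H$ block is the transpose of $B$. Hence
\begin{equation}\label{eq:NB}
\det(I-zN)=\det(I-zB).
\end{equation}
Define two $\Omega\times r$ matrices by
\[ \Psi_{(x,e),i}=\tilde\phi_i(x)/\sqrt n,\qquad \Phi_{(x,e),i}=\ind\{e=\emptyset\}\,\tilde\phi_i(x)/\sqrt n, \]
and set
\[ \Theta=\diag(\theta_1,\dots,\theta_r),\qquad \uN=N-\Psi\Theta\Phi^*. \]
Then $\E\|\Psi\|^2\le C$. By \eqref{eq:phi}, we have $\Phi^*\Phi=\Phi^*\Psi=I_r$ and $(\Psi\Theta\Phi^*m)(x,e)=\sum_yM_{xy}m(y)$ for $m\in\dC^\Omega$.

\section{Approximate powers of the matrix $\uN$}\label{sec:structure}

All the probability in the proof of Theorem \ref{thm:main} is contained in the following statement.

\begin{proposition}\label{prop:main}
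There are random $\Omega\times\Omega$ matrices $\Delta_0=I,\Delta_1,\Delta_2,\dots$, whose norms grow at most polynomially in $k$ for fixed $n$, such that for every $k\ge1$, with $R_k=\Delta_{k-1}\uN-\Delta_k$,
\begin{align}
\E\|R_k\|^2&\le Ck^{10}\beta^k/n,\label{eq:P1}\\
\E\|\Delta_k\Psi\|^2&\le Ck^{10}\beta^k,\label{eq:P2}\\
\E\|\Phi^*\Delta_k\Psi\|^2&\le Ck^{10}\beta^k/n.\label{eq:P3}
\end{align}
\end{proposition}

We first deduce the theorem, and then construct the $\Delta_k$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\paragraph{Inverting the centered matrix}
Let $\eps=n^{-1/56}$ and $\cD=\{z\in\dC:|z|\le(1-\eps)/\sqrt\beta\}$. Since $\beta>1$, the series $\Delta(z)=\sum_{k\ge0}z^k\Delta_k$ and $R(z)=\sum_{k\ge1}z^kR_k$ converge on $\cD$. By the definition of $R_k$,
\begin{equation}\label{eq:param}
\Delta(z)(I-z\uN)=I-R(z).
\end{equation}
By Proposition \ref{prop:main}, the random variable
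\[ \|\Psi\|+\sum_{k\ge1}\frac{(1-\eps)^k}{\beta^{k/2}}\Big(\sqrt n\,\|R_k\|+\|\Delta_k\Psi\|+\sqrt n\,\|\Phi^*\Delta_k\Psi\|\Big) \]
has expectation at most $C+C\sum_kk^5(1-\eps)^k\le C\eps^{-6}$. By Markov's inequality, it is at most $\eps^{-7}=n^{1/8}$ with probability at least $1-C\eps\ge1-n^{-1/60}$. We work on this event. For all $z\in\cD$,
\begin{equation}\label{eq:event}
\|R(z)\|\le n^{-3/8},\qquad\|\Delta(z)\Psi\|\le n^{1/8},\qquad\|\Phi^*\Delta(z)\Psi-I_r\|\le n^{-3/8}.
\end{equation}
By \eqref{eq:param}, the square matrix $I-z\uN$ is then invertible, with inverse $(I-R(z))^{-1}\Delta(z)$. The $r\times r$ matrix $K(z)=\Phi^*(I-z\uN)^{-1}\Psi$ is thus holomorphic in a neighborhood of $\cD$, and on $\cD$,
\begin{equation}\label{eq:K}
\|K(z)-I_r\|\le n^{-3/8}+2\|R(z)\|\,\|\Delta(z)\Psi\|\le3n^{-1/4}.
\end{equation}

\paragraph{Locating the eigenvalues}
From \eqref{eq:NB} and the identity $\det(I-XY)=\det(I-YX)$,
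\[ \det(I-zB)=\det(I-z\uN)\,h(z),\qquad\text{where } h(z)=\det\big(I_r-z\Theta K(z)\big). \]
So $\det(I-zB)$ and $h$ have the same zeros in $\cD$, with multiplicities. We compare $h$ with $h_0(z)=\prod_i(1-z\theta_i)$.

Remove from $\cD$ an open disc of radius $6rn^{-1/4}$ around each distinct value $1/\theta_i$ with $i\le r_0$. For large $n$, these discs have disjoint closures contained in $\cD$. Let $z$ be a remaining point. The ratio $|z\theta_i|/|1-z\theta_i|$ is at most $n^{1/4}/(6r)$ for $i\le r_0$. For $i>r_0$ we have $|z\theta_i|\le1-\eps$, so the ratio is at most $1/\eps\le n^{1/4}/(6r)$. By \eqref{eq:K}, the matrix
\[ X=(I_r-z\Theta)^{-1}z\Theta\,(K(z)-I_r) \]
has norm at most $1/(2r)$, and therefore
\[ \Big|\frac{h(z)}{h_0(z)}-1\Big|=|\det(I_r-X)-1|\le\Big(1+\frac1{2r}\Big)^r-1<1. \]
Hence $h$ has no zero in $\cD$ outside the small discs. By Rouch\'e's theorem, it has as many zeros as $h_0$ in each of them. Taking reciprocals, $B$ has exactly $r_0$ eigenvalues of modulus at least $\sqrt\beta/(1-\eps)$, and they are $\theta_i+O(n^{-1/4})$ for $i\le r_0$. Since $1/(1-\eps)\le1+n^{-1/60}$, Theorem \ref{thm:main} follows. \qed

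\section{Matrix decomposition}\label{sec:decomp}

A \emph{walk} of length $k\ge0$ is a sequence $\gamma=(a_0\to a_1\to\dots\to a_k)$ of states $a_i=(x_i,e_i)$. The states need not belong to $\Omega$, so the set of walks is deterministic. The \emph{support} and the vertex set of $\gamma$ are
\[ F(\gamma)=\{e_0,\dots,e_k\}\setminus\{\emptyset\},\qquad V(\gamma)=\{x_0\}\cup e_0\cup\dots\cup e_k. \]
We write $\xi_\gamma=\xi_{F(\gamma)}$ and $\rho_\gamma=\rho_{F(\gamma)}$. Step $i\ge1$ is \emph{old} if $e_i\in\{e_0,\dots,e_{i-1}\}$, and \emph{new} otherwise. The \emph{incidence graph} of $\gamma$ is the bipartite graph on $V(\gamma)\sqcup F(\gamma)$ that joins each hyperedge to its $q$ vertices. It is connected, so its number of independent cycles is
\[ g(\gamma)=(q-1)|F(\gamma)|-|V(\gamma)|+1. \]

\begin{definition}[Tangle-free walks]
A walk is \emph{tangle-free} if $g(\gamma)\le1$. Let $\cT_k$ be the set of tangle-free walks of length $k$. For $k\ge1$, let $\cW_k\supseteq\cT_k$ be the set of walks obtained by adding one step to a walk of $\cT_{k-1}$.
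\end{definition}

Extend each $m\in\dC^\Omega$ to a function $\widehat m$ on all states, by setting $\widehat m(x,e)=m(x)$ when $e\notin H$. We define
\begin{equation}\label{eq:Delta}
(\Delta_km)(a)=\sum_{\gamma\in\cT_k:\ a_0=a}\xi_\gamma\,\widehat m(a_k),\qquad a\in\Omega.
\end{equation}
Since $\xi_e=1$ for $e\in H$, we have $\Delta_0=I$. For $\gamma\in\cT_{k-1}$ and $y\in[n]$, let
\begin{equation}\label{eq:delta}
\delta_\gamma(y)=\Big(\sum_fp_f\Big)-M_{x_{k-1}y},
\end{equation}
where $f$ ranges over the hyperedges outside $F(\gamma)$ such that appending $(y,f)$ to $\gamma$ gives a walk of $\cT_k$.

\begin{lemma}\label{lem:decomp}
For $k\ge1$, we have $R_k=R_k^{(1)}-R_k^{(2)}+R_k^{(3)}+R_k^{(4)}$, where
\begin{align*}
(R_k^{(1)}m)(a)&=\sum_{\gamma\in\cW_k\setminus\cT_k}A_{e_k}\xi_\gamma\,\widehat m(a_k),&
(R_k^{(2)}m)(a)&=\sum_{\gamma\in\cT_k}p_{e_k}\xi_\gamma\,m(x_k),\\
(R_k^{(3)}m)(a)&=\sum_{\gamma\in\cT_{k-1}}\xi_\gamma\sum_{y\in[n]}\delta_\gamma(y)m(y),&
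(R_k^{(4)}m)(a)&=\sum_{\substack{\gamma\in\cT_k\\ \text{step $k$ old}}}p_{e_k}\xi_{F(\gamma)\setminus\{e_k\}}\,m(x_k),
\end{align*}
and all the walks start at $a$.
\end{lemma}

\begin{proof}
For every state $(x,e)$,
\[ \widehat{\uN m}(x,e)=\sum_{(y,f):\ (x,e)\to(y,f)}A_f\,\widehat m(y,f)-\sum_yM_{xy}m(y). \]
On $\Omega$ this is the definition of $\uN$. If $e\notin H$, both sides equal their values at $(x,\emptyset)$, because $A_e=0$. Appending a step through a hyperedge of $H$ does not change $\xi_\gamma$, whether the step is new or old. Hence
\[ (\Delta_{k-1}\uN m)(a)=\sum_{\gamma\in\cW_k}A_{e_k}\xi_\gamma\,\widehat m(a_k)-\sum_{\gamma\in\cT_{k-1}}\xi_\gamma\sum_yM_{x_{k-1}y}\,m(y). \]
Now subtract \eqref{eq:Delta}. The walks of $\cW_k\setminus\cT_k$ give $R_k^{(1)}$. A walk $\gamma\in\cT_k$ gives $(A_{e_k}-1)\xi_\gamma\widehat m(a_k)$. This vanishes if $e_k\in H$, so we may replace $\widehat m(a_k)$ by $m(x_k)$. By \eqref{eq:xi}, the result is
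\[ p_{e_k}\xi_{F(\gamma)\setminus\{e_k\}}\,m(x_k)-p_{e_k}\xi_\gamma\,m(x_k). \]
The second terms add up to $-R_k^{(2)}$. The first terms with step $k$ old add up to $R_k^{(4)}$. When step $k$ is new, $F(\gamma)\setminus\{e_k\}$ is the support of $(a_0,\dots,a_{k-1})$, and these terms combine with the sum involving $M$ to give $R_k^{(3)}$.
\end{proof}

\section{Second moment bounds}\label{sec:moment}

\begin{lemma}[Counting walks]\label{lem:count}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] The old steps of a walk $\gamma\in\cW_k$ are consecutive. If there is one, then $g(\gamma)\ge1$.
\item[(ii)] Each set $F$ is the support of at most $Ck^2$ walks of $\cW_k$.
\item[(iii)] For $j\in\{0,1,2\}$, we have $\displaystyle\sum_{\gamma\in\cW_k:\ g(\gamma)\ge j}\rho_\gamma\le Ck^{3+2j}\,n^{1-j}\beta^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $U_i=V(a_0,\dots,a_{i-1})$. A walk of length $0$ has $g=0$. An old step leaves $g$ unchanged. A new step $i$ increases $g$ by $|e_i\cap U_i|-1\ge0$, which we call its \emph{excess}. Step $1$ is always new. If step $i$ is new and step $i+1$ is old, then $e_{i+1}\subseteq U_i$, because $e_{i+1}\ne e_i$. So $x_{i-1}$ and $x_i$ both lie in $e_i\cap U_i$, and step $i$ has positive excess. Since $(a_0,\dots,a_{k-1})$ is tangle-free, this happens for at most one $i$.

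(ii) In a connected graph with at most one cycle, at most three non-backtracking walks of a given length join two given vertices. Indeed, at most one such walk uses no edge of the cycle. Any other goes straight to the cycle, follows it in one of two directions, and then goes straight to its endpoint; it is determined by that direction and its length. The sequence $x_0,e_1,x_1,e_2,\dots$ is non-backtracking in the incidence graph, so we obtain:
\begin{quote}
$(*)$ If $F'$ is the support of a tangle-free walk, then at most three walks with a given length, first state and last vertex have their support contained in $F'$.
\end{quote}
If $F$ is the support of $\gamma\in\cW_k$, then $|F|\le k+1$, so there are $O(k^2)$ choices for $a_0$, $a_k$ and $x_{k-1}\in e_k$. The support of $(a_0,\dots,a_{k-1})$ is $F$ or $F\setminus\{e_k\}$, and $(*)$ applies.

(iii) By (i), there are at most $k^2$ possible sets of old steps. Fix one that occurs. The weight $\rho_\gamma$ is the product of $\rho_{e_0}$ (read as $1$ if $e_0=\emptyset$) and of the $\rho_{e_i}$ over the new steps. We sum over the successive parts of the walk, bounding each sum uniformly in the preceding parts.
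\begin{itemize}
\item The first state contributes $n+q\sum_e\rho_e\le Cn$.
\item The block of old steps contributes at most $Ck$, by $(*)$, as its last vertex has $O(k)$ possible values.
\item Each new step contributes at most $\beta(1+C/n)$, by \eqref{eq:deg}.
\item A new step required to have excess at least $s\in\{1,2\}$ contributes at most $C(k/n)^s$. This follows from \eqref{eq:crude}, as $e_i$ must contain $x_{i-1}$ and $s$ other vertices of $U_i$.
\end{itemize}
All new steps but at most two have excess $0$ and so add a vertex. There are therefore at most $\min(k,n+2)$ new steps, and together they contribute at most $C\beta^k$. This proves the case $j=0$. If $g(\gamma)\ge j\geq1$, then either one step has excess at least $j$, or $j=2$ and two steps have excess at least $1$. Choosing these steps and using the last bullet multiplies the bound by $Ck^j(k/n)^j$.
\end{proof}

\begin{lemma}[Second moment]\label{lem:moment}
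Let $k\ge1$ and $j\in\{0,1,2\}$. Let $(v_\gamma)_{\gamma\in\cW_k}$ be deterministic matrices of Frobenius norm $\|v_\gamma\|_{\mathrm F}\le\alpha$, with $v_\gamma=0$ unless $g(\gamma)\ge j$. Then
\[ \E\Big\|\sum_{\gamma\in\cW_k}\xi_\gamma v_\gamma\Big\|_{\mathrm F}^2\le C\alpha^2k^{5+2j}\,n^{1-j}\beta^k. \]
\end{lemma}

\begin{proof}
By \eqref{eq:orth}, the left side equals $\sum_F\rho_F\|\sum_{\gamma:F(\gamma)=F}v_\gamma\|_{\mathrm F}^2$. By Cauchy--Schwarz and Lemma \ref{lem:count}(ii), this is at most $Ck^2\sum_\gamma\rho_\gamma\|v_\gamma\|_{\mathrm F}^2$. Now apply Lemma \ref{lem:count}(iii).
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{sec:proofprop}

For fixed $n$ there are finitely many supports, and $|\xi_\gamma|\le1$. By Lemma \ref{lem:count}(ii), $\|\Delta_k\|$ thus grows at most quadratically in $k$.

The random index set $\Omega$ causes no difficulty. Each matrix below is a submatrix of one in which $\Omega$ is replaced by the set of all states, and we bound its operator norm by the Frobenius norm of this larger matrix. We write $\ind_a$ for the basis vector of the state $a$, and $\varphi(x)=(\tilde\phi_i(x))_{i\in[r]}$.

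\subsection{Proof of \eqref{eq:P2} and \eqref{eq:P3}}

The matrix $\Delta_k\Psi$ is a submatrix of $n^{-1/2}\sum_{\gamma\in\cT_k}\xi_\gamma\ind_{a_0}\varphi(x_k)^*$, and
\[ \Phi^*\Delta_k\Psi=\frac1n\sum_{\gamma\in\cT_k:\ e_0=\emptyset}\xi_\gamma\,\varphi(x_0)\varphi(x_k)^*. \]
Apply Lemma \ref{lem:moment} with $j=0$, and with $\alpha=C/\sqrt n$ and $\alpha=C/n$ respectively.

\subsection{Proof of \eqref{eq:P1}}

We show that each term of Lemma \ref{lem:decomp} satisfies $\E\|R_k^{(i)}\|^2\le Ck^9\beta^k/n$.

\paragraph{The term $R_k^{(1)}$}
It is a submatrix of $\sum_{\gamma\in\cW_k\setminus\cT_k}\xi_\gamma\ind_{a_0}\ind_{a_k}^*$, since the factor $A_{e_k}$ only selects the columns in $\Omega$. Apply Lemma \ref{lem:moment} with $j=2$ and $\alpha=1$.

\paragraph{The term $R_k^{(2)}$}
It is a submatrix of $\sum_{\gamma\in\cT_k}\xi_\gamma p_{e_k}\ind_{a_0}\ind_{x_k}^*$. Apply Lemma \ref{lem:moment} with $j=0$ and $\alpha=C/n$.

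\paragraph{The term $R_k^{(3)}$}
It is a submatrix of $\sum_{\gamma\in\cT_{k-1}}\xi_\gamma\ind_{a_0}\delta_\gamma^*$, where $\delta_\gamma$ is extended by zero outside $[n]$. Fix $\gamma$, and put $x=x_{k-1}$ and $U=V(\gamma)$. If $y\in U$, then $|\delta_\gamma(y)|\le C/n$ by \eqref{eq:crude}; the sum in \eqref{eq:delta} is empty when $y=x$. If $y\notin U$, that sum includes every $f\ni x,y$ with $f\cap U=\{x\}$, since such a step is new and has excess $0$. Every other $f\ni x,y$ contains a third vertex that lies in $U$. So \eqref{eq:crude} and \eqref{eq:pair} give $|\delta_\gamma(y)|\le C|U|/n^2$. As $|U|\le\min(n,Ck)$,
\[ \|\delta_\gamma\|^2\le C|U|/n^2+C|U|^2/n^3\le Ck/n^2. \]
For $k\ge2$, apply Lemma \ref{lem:moment} to walks of length $k-1$, with $j=0$ and $\alpha=C\sqrt k/n$. For $k=1$, each row involves a single walk, and $\E\|R_1^{(3)}\|^2\le C\,\E|\Omega|/n^2\le C/n$.

\paragraph{The term $R_k^{(4)}$}
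For a state $a=(x_0,e_0)$ and a set $S$ of hyperedges, let $\Gamma(a,S)$ be the set of walks $\gamma\in\cT_k$ from $a$ with step $k$ old and $F(\gamma)\setminus\{e_k\}=S$. Let $w(a,S)=\sum_{\gamma\in\Gamma(a,S)}p_{e_k}$. In row $a$, the coefficient of $\xi_S$ is a deterministic vector of norm at most $w(a,S)$. By \eqref{eq:orth},
\[ \E\|R_k^{(4)}\|^2\le\sum_{a,S}\rho_S\,w(a,S)^2. \]
For $\gamma\in\Gamma(a,S)$, the hyperedge $e_k$ has at least two vertices in the set $U=\{x_0\}\cup e_0\cup\bigcup_{e\in S}e$, which has size $O(k)$. This is clear if $e_k=e_0$. Otherwise $e_k=e_i$ for some $1\le i<k$. Then $e_k$ contains $x_i$, which lies in $e_{i+1}\in S$, and $x_{i-1}$, which equals $x_0$ or lies in $e_{i-1}\in S$.

By Lemma \ref{lem:count}(ii), each value of $e_k$ occurs for at most $Ck^2$ walks of $\Gamma(a,S)$. Hence, by \eqref{eq:crude},
\[ w(a,S)\le Ck^2\sum_{f:\ |f\cap U|\ge2}p_f\le Ck^4/n. \]
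Finally, these walks satisfy $\rho_S\,p_{e_k}\le\rho_\gamma$, and $g(\gamma)\ge1$ by Lemma \ref{lem:count}(i). Lemma \ref{lem:count}(iii) gives
\[ \E\|R_k^{(4)}\|^2\le\frac{Ck^4}n\sum_{\gamma\in\cT_k:\ g(\gamma)\ge1}\rho_\gamma\le\frac{Ck^9\beta^k}n. \]
This proves Proposition \ref{prop:main}, and with it Theorem \ref{thm:main}. \qed

\begin{thebibliography}{99}
\bibitem{Ang} M.~C. Angelini, F.~Caltagirone, F.~Krzakala and L.~Zdeborov\'a. Spectral detection on sparse hypergraphs. \emph{Allerton Conference}, 2015.
\bibitem{Bor} C.~Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 2020.
\bibitem{BCG} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{BLM} C.~Bordenave, M.~Lelarge and L.~Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.
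\bibitem{CGTV} C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp and R.~van Handel. A new approach to strong convergence. arXiv:2405.16026.
\bibitem{Cos} S.~Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{DM} D.~Dong and T.~McKenzie. The Bethe--Hessian down to the percolation threshold. arXiv:2608.16672.
\bibitem{FSZ} M.~Fernandez V, L.~Stephan and Y.~Zhu. Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
\bibitem{Fri} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{HS} S.~B. Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{Krz} F.~Krzakala, C.~Moore, E.~Mossel, J.~Neeman, A.~Sly, L.~Zdeborov\'a and P.~Zhang. Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.
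\bibitem{Mas} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{McK} T.~McKenzie. An Alon--Boppana bound for the non-backtracking operator. arXiv:2609.17529.
\bibitem{MR} S.~Mohanty and A.~Rajaraman. Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471.
\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 2018.
\bibitem{PZ} S.~Pal and Y.~Zhu. Community detection in the sparse hypergraph stochastic block model. \emph{Random Structures Algorithms} 59, 2021.
\bibitem{SM} L.~Stephan and L.~Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
\bibitem{SZ} L.~Stephan and Y.~Zhu. Sparse random hypergraphs: Non-backtracking spectra and community detection. arXiv:2203.07346. Preliminary version in \emph{FOCS}, 2022.
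\bibitem{Tao} T.~Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields} 155, 2013.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:overlap}}\label{app}

Let $Y_k$ be the $n\times r$ matrix formed by the rows of $\Delta_k\Psi$ indexed by vertices. Put $s_{0,i}=1$, and $s_{k,i}=\beta^{k-1}(\beta+(q-2)\theta_i)$ for $k\ge1$.

\begin{lemma}\label{lem:gram}
Let $\ell=\lfloor\kappa\log n\rfloor$, where $\kappa>0$ is a small enough constant. With probability at least $1-n^{-1/5}$,
\[ (Y_k^*Y_l)_{ij}=\delta_{kl}\,\delta_{ij}\,s_{k,i}+O(n^{-1/4})\qquad\text{for all }0\le k,l\le\ell\text{ and }i,j\in[r]. \]
\end{lemma}

\begin{proof}
The case $k=l=0$ is \eqref{eq:phi}, so we exclude it. We have
\begin{equation}\label{eq:gram}
(Y_k^*Y_l)_{ij}=\frac1n\sum_{\gamma,\gamma'}\xi_\gamma\xi_{\gamma'}\,\tilde\phi_i(x_k)\tilde\phi_j(x'_l),
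\end{equation}
where $\gamma\in\cT_k$ and $\gamma'\in\cT_l$ start at a common state of the form $(x_0,\emptyset)$.

\emph{Mean.} Only pairs with the same support contribute. By Lemma \ref{lem:count}, those with $g=1$ contribute $O(C^\ell/n)$. If $g=0$, then all steps are new, so $k=l$. Both walks move away from $x_0$ in the same incidence tree and use all its hyperedges, so they agree except possibly in their last vertex. Fix $x_{k-1}$ and $e_k$, and sum over $(e_{k-1},x_{k-2}),\dots,(e_1,x_0)$ in this order. The only constraint is that each $e_t$ meets the hyperedges already chosen in $x_t$ alone. So each sum gives $\beta+O(\ell/n)$, by \eqref{eq:crude} and \eqref{eq:deg}. The mean is therefore
\[ \frac{\beta^{k-1}}n\sum_e\rho_e\sum_{x\in e}\ \sum_{y,y'\in e\setminus\{x\}}\tilde\phi_i(y)\tilde\phi_j(y')+O(C^\ell/n). \]
A pair $y,y'\in e$ is counted $q-1$ times if $y=y'$, and $q-2$ times otherwise. By \eqref{eq:phi}, \eqref{eq:pair} and \eqref{eq:deg}, this expression equals $\delta_{ij}s_{k,i}+O(C^\ell/n)$.

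\emph{Variance.} Two terms of \eqref{eq:gram} are independent unless they share a hyperedge. If they do, the union $F$ of the four supports is connected and has $t\le4\ell$ hyperedges. Since $|\xi_e|\le1$ and $\E|\xi_e|=2p_e\le1$, the covariance is at most $Cn^{-2}\prod_{e\in F}2p_e$ in absolute value. By Lemma \ref{lem:count}(ii), each $F$ comes from at most $C^\ell$ quadruples of walks.

Moreover, the sum of $\prod_{e\in F}2p_e$ over connected $F$ with $t$ hyperedges is at most $nC^t$. To see this, explore $F$ breadth first from one of its vertices, and record how many hyperedges are discovered at each vertex. There are at most $n$ roots and $C^t$ records. Given these, the sum over each successive hyperedge is at most $C$, by \eqref{eq:crude}.

The variance is thus at most $C^\ell/n$. Choose $\kappa$ so that $C^\ell\le n^{1/4}$, and apply Chebyshev's inequality and a union bound.
\end{proof}

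\begin{proof}[Proof of Theorem \ref{thm:overlap}]
Fix $\eta$ with $\sqrt\beta/|\theta_{r_0}|<\eta<1$. By \eqref{eq:P2} and Markov's inequality, with probability $1-O(\eta^{\ell/4})$,
\begin{equation}\label{eq:tail}
\sum_{k>\ell}\eta^k\beta^{-k/2}\|Y_k\|\le\eta^{\ell/4}.
\end{equation}
We work on the event where \eqref{eq:event}, \eqref{eq:tail} and the conclusion of Lemma \ref{lem:gram} hold.

For $(x,e)\in\Omega$, let $m(x,e)$ be the sum of $v(x,f)$ over the $f\in H\setminus\{e\}$ that contain $x$. Then $m$ restricts to $u$ on $[n]$. The equation $Bv=\lambda_iv$ reads $\lambda_iv(x,f)=\sum_{y\in f\setminus\{x\}}m(y,f)$. It follows that $m\ne0$ and $Nm=\lambda_im$. With $z=1/\lambda_i\in\cD$, this gives
\[ m=(I-z\uN)^{-1}\Psi b,\qquad\text{where } b=z\Theta\Phi^*m=z\Theta K(z)b. \]
Rescale $v$ by a positive number so that $\|b\|=1$. By \eqref{eq:K}, $(I_r-z\Theta)b=O(n^{-1/4})$. So $b=b'+O(n^{-1/4})$ for a unit vector $b'$ supported on $\{j:\theta_j=\theta_i\}$. The vector $\phi=\sum_jb'_j\phi_j$ is an eigenvector of $Q$ for $\mu_i$, with $\|\tilde\phi\|=\sqrt n$, and
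\[ \langle\tilde\phi,u\rangle/\|\tilde\phi\|=\langle b',\Phi^*m\rangle=\langle b',K(z)b\rangle=1+O(n^{-1/4}). \]
It remains to compute $\|u\|$. By \eqref{eq:event}, $m=(I-R(z))^{-1}\Delta(z)\Psi b=\Delta(z)\Psi b'+O(n^{-1/8})$ in norm. Since $|z|\le\eta/\sqrt\beta$, \eqref{eq:tail} gives $u=\sum_{k\le\ell}z^kY_kb'+O(n^{-c})$ for some $c>0$. By Lemma \ref{lem:gram} and $z=1/\theta_i+O(n^{-1/4})$,
\[ \|u\|^2=\sum_{k\ge0}\theta_i^{-2k}s_{k,i}+O(n^{-c})=\frac{1+(q-2)/\theta_i}{1-\beta/\theta_i^2}+O(n^{-c}). \]
The last two displays give the stated overlap.
\end{proof}

\end{document}
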